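# Optimal comparison of concordance measures under the dependence property PMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs and Tschimpke showed that positive measure inducing (PMI) copulas order the measures of concordance generated by invariant copulas. In particular, Gini's gamma and Spearman's rho satisfy $3\gamma\ge2\rho$. Here both the conclusion and the hypothesis of their theorem are made optimal. For every pair of measures in the class, the best possible nonlinear bounds are characterized, and the three exact pairwise regions of $\gamma$, $\rho$ and $\kappa_V$ over PMI copulas are computed explicitly. The sharp upper bound for $\rho$ in terms of $\gamma$ needs only a weaker property, shared by all conditionally i.i.d. copulas and all symmetric copulas with a totally positive density. The copulas for which the original ordering holds are characterized in every dimension. Both implications in the conjecture of Fuchs and Tschimpke on Archimedean copulas are disproved.

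*Keywords:* Copula; Dependence property; Exact region; Measures of concordance; Partial optimal transport

## 1 Introduction

The value of one measure of concordance restricts the possible values of another. The complete description of these restrictions is the *exact region* of the two measures, that is, the set of pairs of values they attain together. Over all copulas, it is known for Kendall's tau and Spearman's rho $\rho$ [12] and for $\rho$ and Spearman's footrule [1, 10]. Recently, Ansari, Rockel and Steinmaßl [2] determined it for $\rho$ and Gini's gamma $\gamma$, and deduced the sharp bound $|\rho-\gamma|\le0.34406\ldots$

Positive dependence leads to stronger restrictions. A classical instance is that Spearman's rho dominates Kendall's tau under tail monotonicity [4]. For the measures $\kappa_A$ generated by invariant copulas $A$, which go back to Edwards et al. [6], Fuchs and Tschimpke [8, Theorem 1] proved that
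$$\alpha(A)\,\kappa_B(C)\ge\alpha(B)\,\kappa_A(C)\tag{1.1}$$
whenever $A\preceq B$ and $C$ is *positive measure inducing* (PMI). The notation is recalled below. Their principal consequence is
$$6\gamma(C)\ge4\rho(C)\ge3\kappa_V(C).\tag{1.2}$$
Two questions remain. What are the best inequalities that PMI implies? And how much of PMI is needed for them?

In Section 2 we represent PMI copulas by doubly substochastic measures and introduce a weaker, diagonal version of the property. We also disprove the conjecture in [8] that an Archimedean copula is PMI exactly when it is positively quadrant dependent (PQD).

Section 3 contains the main results. Theorem 1 replaces (1.1) by the optimal bound, for arbitrary $A$ and $B$. Theorem 2 gives the exact regions of all three pairs in (1.2). For instance, $3\gamma\ge2\rho$ becomes
$$\gamma^{3/2}\le\rho\le\Psi(\gamma),$$
where $\Psi$ is explicit and $\Psi(x)<3x/2$ for all $x>0$. At every $\gamma\in(0,1)$ both bounds are attained, and both are strictly stronger than the universal bounds of [2]. The upper bound needs only the diagonal property, so it also covers the Gumbel, Joe and positively dependent Clayton copulas. Theorem 3 gives the necessary and sufficient hypothesis for (1.1), and Section 4 extends this characterization to every dimension. The Appendix contains the proofs.

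Our methods owe much to [1, 2]. The separation of signs and magnitudes was used for $\rho$ and $\gamma$ in [2], and is implicit in [5, 8]. The coupling and potential in Lemma 3 are those of Ansari and Rockel [1], and the idea of inserting rescaled copies of them into corner squares is from [2]. Under PMI the transport problem becomes a partial one (compare [3]) and has different optimizers. The passage to the diagonal property rests on the additional identity (5.4).

We write $\mathbb I=[0,1]$, $\lambda$ for Lebesgue measure, and $\mu_C$ for the measure of a copula $C$. Copulas are bivariate until Section 4. As usual, $M$ and $W$ are the upper and lower Fréchet–Hoeffding bounds, $\Pi$ is the independence copula, and $C^\top(u,v)=C(v,u)$. A copula is PQD if $C\ge\Pi$.

A copula $A$ is *invariant* if all symmetries of the square preserve $\mu_A$. It then generates the measure of concordance
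$$\kappa_A(C)=\alpha(A)\Big(\int C\,d\mu_A-\frac14\Big),$$
where $\alpha(A)>0$ is determined by $\kappa_A(M)=1$. For invariant copulas, $A\preceq B$ means that $A\le B$ on $[0,\frac12]^2$.

**Example 1 (Three generators, see [8]).** Let $M_\Gamma=(M+W)/2$, and let $V$ be the copula whose mass is uniform on $\{|2u-1|+|2v-1|=1\}$. Then $V\preceq\Pi\preceq M_\Gamma$, and the constants $\alpha$ are $16$, $12$ and $8$, respectively. Moreover, $\kappa_\Pi=\rho$ and $\kappa_{M_\Gamma}=\gamma$.

## 2 The dependence property PMI and its diagonal version

This section describes PMI through the sign of a measure, weakens the property, and examines it for Archimedean copulas. For intervals $I,J\subseteq(0,\frac12)$, put $I'=1-I$, $J'=1-J$ and
$$\Delta_C(I,J)=\mu_C(I\times J)+\mu_C(I'\times J')-\mu_C(I\times J')-\mu_C(I'\times J).$$
This is the volume of $I\times J$ under the function $E_C$ of [8], so the first part of the next definition is theirs.

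**Definition 1 (PMI and diagonally PMI copulas).** A copula $C$ is

1. *PMI* if $\Delta_C(I,J)\ge0$ for all intervals $I,J\subseteq(0,\frac12)$;
2. *diagonally PMI* if $\Delta_C(J,J)\ge0$ for all intervals $J\subseteq(0,\frac12)$.

For $(U_1,U_2)\sim C$, let $S_j=|2U_j-1|$ and $\sigma_j=\operatorname{sgn}(2U_j-1)$. Define a signed measure on $\mathbb I^2$ by
$$m_C(F)=\mathbb E\big[\sigma_1\sigma_2\,\mathbf 1_F(S_1,S_2)\big].$$
Let $\mathcal M$ be the set of nonnegative Borel measures on $\mathbb I^2$ whose two marginals are at most $\lambda$.

**Lemma 1.** A signed measure $m$ equals $m_C$ for some copula $C$ if and only if $|m|\in\mathcal M$. A copula $C$ is PMI if and only if $m_C\ge0$. It is diagonally PMI if and only if $m_C(J\times J)\ge0$ for all intervals $J\subseteq\mathbb I$.

**Proposition 1 (Diagonally PMI copulas).** A copula $C$ is diagonally PMI in each of the following cases:

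1. $C$ is the distribution function of a conditionally i.i.d. pair.
2. $C$ is symmetric and has a density that is totally positive of order 2.

The first case includes every Archimedean copula whose inverse generator is the Laplace transform of a positive random variable [11].

**Example 2 (The diagonal property is strictly weaker).** The symmetric copula with density $1+\sin(4\pi u)\sin(4\pi v)$ has
$$\Delta_C(I,J)=4\int_I\sin(4\pi u)\,du\int_J\sin(4\pi v)\,dv.$$
It is therefore diagonally PMI, but not PMI.

Neither implication of [8, Conjecture 1] is true. Even the inequality $3\gamma\ge2\rho$, which the conjecture would give for PQD Archimedean copulas, can fail.

**Proposition 2 (Archimedean copulas).** For all sufficiently small $\varepsilon>0$:

1. The function $-\log u-\varepsilon(u-u^{100})$ generates a PQD Archimedean copula with $3\gamma<2\rho$. This copula is not PMI.
2. The function $-\log u+\varepsilon(1-u)^2$ generates a PMI Archimedean copula that is not PQD.

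## 3 Optimal bounds for measures of concordance generated by invariant copulas

We first express $\kappa_A(C)$ through $m_C$. We then sharpen the conclusion of (1.1), and finally determine its exact hypothesis.

For an invariant copula $A$ and $(Z_1,Z_2)\sim A$, the distribution function of $(|2Z_1-1|,|2Z_2-1|)$ is
$$A^*(s,t)=s+t-1+4A\Big(\frac{1-s}2,\frac{1-t}2\Big).\tag{3.1}$$
The map $A\mapsto A^*$ is a bijection from the invariant copulas onto the symmetric copulas. Its inverse attaches independent fair signs to the two magnitudes (compare [5]). By (3.1), $A\preceq B$ if and only if $A^*\le B^*$. Furthermore, $V^*=W$, $\Pi^*=\Pi$ and $M_\Gamma^*=M$.

**Lemma 2.** For every invariant $A$ and every copula $C$,
$$\kappa_A(C)=\frac{\alpha(A)}4\int A^*\,dm_C.$$
In particular, $\gamma(C)=2\int M\,dm_C$, $\rho(C)=3\int\Pi\,dm_C$ and $\kappa_V(C)=4\int W\,dm_C$.

For invariant $A,B$ and $x\in\mathbb I$, define
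$$L_{A,B}(x)=\sup\Big\{\theta x-\frac12\int f\,d\lambda\Big\},$$
where the supremum runs over all $\theta\ge0$ and all continuous $f:\mathbb I\to[0,\infty)$ with
$$f(s)+f(t)\ge\theta\alpha(A)A^*(s,t)-\alpha(B)B^*(s,t)\quad\text{on }\mathbb I^2.$$

**Theorem 1 (Optimal comparison of measures of concordance).** Let $A$ and $B$ be invariant copulas.

1. The set of pairs $(\kappa_A(C),\kappa_B(C))$ attained by PMI copulas is
$$\{(x,y)\in\mathbb I^2:\ y\ge L_{A,B}(x),\ x\ge L_{B,A}(y)\}.$$
2. The largest $c$ such that $\alpha(A)\kappa_B\ge c\,\alpha(B)\kappa_A$ for all PMI copulas is $\inf_{\{A^*>0\}}B^*/A^*$. It equals $1$ if and only if $A\preceq B$.
3. If $A\preceq B$, $C$ is PMI and $h=4\kappa_A(C)/(3\alpha(A))$, then
$$\alpha(A)\kappa_B(C)\ge\Big(1+\frac13\min_{[h,1-h]^2}(B^*-A^*)\Big)\alpha(B)\kappa_A(C).$$
4. With $z=(1-\sqrt{1-x})/4$,
$$L_{V,B}(x)=\alpha(B)\Big(\frac x{16}+2\int_0^zB(u,z-u)\,du\Big).$$

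Inequality (1.1) corresponds to the single choice $f=0$, $\theta=\alpha(B)/\alpha(A)$. In part 4, the integral term is exactly what (1.1) loses.

The bound for $\rho$ in terms of $\gamma$ is given parametrically. For $k\ge0$, choose an integer $n\ge1$ with $\frac{2n(n-1)}{2n-1}\le k\le\frac{2n(n+1)}{2n+1}$, and put
$$\delta=\frac{k-n}{2n},\qquad p=\frac12-\delta-2n|\delta|,\qquad w=\sqrt{\frac18+\frac{\delta^2}2+p\delta},$$
$$\theta=\frac1{k+w+1/2},\qquad a=1-k\theta.\tag{3.2}$$
Then set
$$G(k)=1-a^2-\theta^2\Big(\frac k2+2np\delta\Big),$$
$$R(k)=1-a^3-\frac32\theta^3\Big(\frac k4+2np\delta+\frac{(k+4np)\delta^2}3\Big).$$

**Theorem 2 (Exact regions).** The relations $\Psi(G(k))=R(k)$ and $\Psi(1)=1$ define a concave function $\Psi$ on $\mathbb I$. Every PMI copula satisfies
$$\gamma^{3/2}\le\rho\le\Psi(\gamma),\tag{3.3}$$
$$\tfrac34\kappa_V+\tfrac1{16}\big(1-\sqrt{1-\kappa_V}\big)^3\le\rho\le1-\tfrac12(1-\kappa_V)^{3/2},\tag{3.4}$$
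$$\tfrac12\kappa_V+\tfrac18\big(1-\sqrt{1-\kappa_V}\big)^2\le\gamma\le\tfrac12(1+\kappa_V).\tag{3.5}$$
In each line, every pair of values in $\mathbb I^2$ satisfying the two inequalities is attained by a PMI copula.

Moreover, every diagonally PMI copula satisfies $\gamma\ge0$ and $\rho\le\Psi(\gamma)$.

Up to $\gamma=0.6424\ldots$, the function $\Psi$ has the simple form
$$\Psi\big(2h-\tfrac32h^2\big)=3h-3h^2+\tfrac58h^3,\qquad0\le h\le\frac4{6+\sqrt2}.\tag{3.6}$$
The next corollary compares (3.3) with the bounds of [2] and [8].

**Corollary 1.**

1. Every PMI copula satisfies the sharp bounds
$$-\frac4{27}\le\rho-\gamma\le\frac{36+4\sqrt6}{225}=0.2035\ldots$$
The upper bound also holds for diagonally PMI copulas.
2. Let $x\in(0,1)$. Then $\Psi(x)<3x/2$. Among all copulas with $\gamma=x$, some have $\rho>\Psi(x)$ and some have $\rho<x^{3/2}$.

**Theorem 3 (Exact hypotheses).** Let $C$ be a copula.

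1. Inequality (1.1) holds for all invariant $A\preceq B$ if and only if $(C+C^\top)/2$ is PMI.
2. Inequality (1.1) holds for $B=M_\Gamma$ and all invariant $A$ if and only if $C$ is diagonally PMI.

**Remark 1.** Reflecting one coordinate changes the sign of $m_C$. Hence the regions for the negative measure inducing copulas of [8] are the reflections of the above regions through the origin. We do not determine the joint three-dimensional region of $(\gamma,\rho,\kappa_V)$, or the lower boundary for $\rho$ under the diagonal property alone.

## 4 Higher dimensions

We now extend (1.1), together with its converse, to dimension $d\ge2$. A $d$-copula $A$ is *invariant* if $\mu_A$ is preserved by all permutations and reflections of the coordinates. It generates the measure of concordance (see [7])
$$\kappa_A(C)=\alpha(A)\Big(\int\frac{C+\widehat C}2\,d\mu_A-2^{-d}\Big),$$
where $\widehat C$ is the survival copula and $\alpha(A)>0$ is determined by $\kappa_A(M)=1$.

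As before, $A^*$ is the distribution function of $(|2Z_j-1|)_{j\le d}$ for $\mathbf Z\sim A$, and $A\mapsto A^*$ is a bijection onto the symmetric $d$-copulas. We define $A\preceq B$ by $A^*\le B^*$. We also define $M_\Gamma$ by $M_\Gamma^*=M$, and put $\gamma=\kappa_{M_\Gamma}$ and $\rho=\kappa_\Pi$.

For $\mathbf U\sim C$ and $K\subseteq\{1,\dots,d\}$, let
$$m_{C,K}(F)=\mathbb E\Big[\mathbf 1_F\big((S_j)_{j\in K}\big)\prod_{j\in K}\sigma_j\Big].$$

**Definition 2 (Multivariate PMI copulas).** A $d$-copula $C$ is *PMI* if $m_{C,K}\ge0$ for every nonempty $K$ of even cardinality.

For $d=2$ these notions agree with the earlier ones.

**Theorem 4 (Comparison in every dimension).** Let $C$ be a $d$-copula.

1. Inequality (1.1) holds for all invariant $A\preceq B$ if and only if the average of $C$ over all coordinate permutations is PMI.
2. If $C$ is the distribution function of a conditionally i.i.d. vector, then (1.1) holds for $B=M_\Gamma$ and all invariant $A$.

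In particular, if $C$ is PMI or conditionally i.i.d., then
$$(d+1)(2^{d-1}-1)\,\gamma(C)\ge2(2^d-d-1)\,\rho(C).$$

**Example 3 (Gaussian and Student copulas).** A Gaussian or Student $t$ copula is PMI if the inverse of its correlation matrix has nonpositive off-diagonal entries.

## 5 Appendix

### 5.1 Proofs of Section 2

**Proof of Lemma 1.** The measure $|m_C|$ is dominated by the law of $(S_1,S_2)$, whose marginals are uniform. So $|m_C|\in\mathcal M$.

Conversely, let $m=m^+-m^-$ with $|m|\in\mathcal M$. Subtracting the marginals of $|m|$ from $\lambda$ gives nonnegative measures $\nu_1,\nu_2$ of the same mass $r$. If $r>0$, add $\nu_1\otimes\nu_2/(2r)$ to both $m^+$ and $m^-$. Their difference is still $m$, and their sum now has uniform marginals. Choose $(S_1,S_2,\eta)$ with $\mathbb P((S_1,S_2)\in\cdot\,,\ \eta=\pm1)=m^\pm$, and an independent fair sign $\sigma$. The distribution function of
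$$\Big(\frac{1+\sigma S_1}2,\frac{1+\sigma\eta S_2}2\Big)$$
is a copula $C$ with $m_C=m$.

The remaining claims follow from $m_C((1-2I)\times(1-2J))=\Delta_C(I,J)$, since horizontal and vertical lines are $|m_C|$-null. ∎

**Proof of Proposition 1.** If $U_1,U_2$ are i.i.d. given $Z$, then
$$\Delta_C(J,J)=\mathbb E\Big[\big(\mathbb P(U_1\in J\mid Z)-\mathbb P(U_1\in J'\mid Z)\big)^2\Big]\ge0.$$
In the second case, integrate $c(u_1,v_1)c(u_2,v_2)\ge c(u_1,v_2)c(u_2,v_1)$ over $u_1,v_1\in J$ and $u_2,v_2\in J'$. By symmetry this gives
$$\mu_C(J\times J)\,\mu_C(J'\times J')\ge\mu_C(J\times J')^2.$$
The arithmetic–geometric mean inequality now yields $\Delta_C(J,J)\ge0$. ∎

**Proof of Proposition 2.** Let $H$ be a polynomial with $H(1)=0$. For small $|\varepsilon|$, the function $-\log u-\varepsilon H(u)$ is convex and strictly decreasing on $(0,1]$. It generates the copula
$$C_\varepsilon(u,v)=q_\varepsilon^{-1}\big(q_\varepsilon(u)q_\varepsilon(v)\big),\qquad q_\varepsilon(u)=ue^{\varepsilon H(u)}.$$
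Since $q_0$ is the identity, $C_\varepsilon(u,v)$ is smooth in $(\varepsilon,u,v)$ near $\{0\}\times\mathbb I^2$. Hence, uniformly together with all derivatives in $(u,v)$ up to order four,
$$C_\varepsilon=\Pi+\varepsilon D+O(\varepsilon^2),\qquad D(u,v)=uv\big(H(u)+H(v)-H(uv)\big).$$
The function $D$ depends linearly on $H$. For $H=1-u^j$ it equals $f_j\otimes f_j$, where $f_j(u)=u(1-u^j)$.

1\. Take $H=(1-u^{100})-(1-u)$. Then
$$H(u)+H(v)-H(uv)=(1-u^{100})(1-v^{100})-(1-u)(1-v)\ge0.$$
So $q_\varepsilon(u)q_\varepsilon(v)\ge q_\varepsilon(uv)$, and $C_\varepsilon$ is PQD.

By Example 1, $3\gamma(C)-2\rho(C)=12\ell(C)$, where
$$\ell(F)=\int_0^1\big(F(u,u)+F(u,1-u)\big)\,du-2\int_{\mathbb I^2}F\,d\lambda.$$
We have $\ell(\Pi)=0$ and $\ell(f\otimes f)=2\operatorname{Var}\big(\frac12(f(U)+f(1-U))\big)$ for uniform $U$. For $f_1$ this variance is $1/180$. For $f_{100}$ it is at most
$$\int_0^1\Big(\frac{u^{101}+(1-u)^{101}}2\Big)^2du\le\frac1{203}.$$
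Thus $\ell(D)<0$, and $3\gamma<2\rho$ for small $\varepsilon>0$. By (1.2), $C_\varepsilon$ is not PMI.

2\. Take $H=(1-u^2)-2(1-u)$. Then $D=uv(1-u)(1-v)\big((1+u)(1+v)-2\big)$ is negative at $(\frac14,\frac14)$, so $C_\varepsilon$ is not PQD.

On the other hand, $\partial_1^2\partial_2^2D=36uv-8$. Integrating $\partial_1^2\partial_2^2C_\varepsilon$ over $[u,1-u]\times[v,1-v]$ shows that the density $c_\varepsilon$ satisfies
$$c_\varepsilon(u,v)-c_\varepsilon(1-u,v)-c_\varepsilon(u,1-v)+c_\varepsilon(1-u,1-v)=(1-2u)(1-2v)\big(\varepsilon+O(\varepsilon^2)\big),$$
uniformly on $(0,\frac12)^2$. Hence $C_\varepsilon$ is PMI for small $\varepsilon>0$. ∎

### 5.2 Proofs of Section 3

**Proof of Lemma 2.** For later use we begin in dimension $d$. Let $\mathbf Z\sim A$ be independent of $\mathbf U\sim C$. By invariance, the signs of the $2Z_j-1$ are fair and independent given the magnitudes. Therefore
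$$A(\mathbf u)=2^{-d}\,\mathbb E\prod_{j=1}^d\Big(1+\operatorname{sgn}(2u_j-1)\,\mathbf 1\{|2Z_j-1|\le|2u_j-1|\}\Big).\tag{5.1}$$
Invariance also gives $\int C\,d\mu_A=\mathbb P(\mathbf U\le\mathbf Z)=\mathbb E A(\mathbf 1-\mathbf U)$. For $d=2$, expanding (5.1) and using $\mathbb E(2U_j-1)=0$, we obtain
$$\int C\,d\mu_A=\frac14+\frac14\,\mathbb E\big[\sigma_1\sigma_2A^*(S_1,S_2)\big].\qquad∎$$

By Lemmas 1 and 2, optimizing over PMI copulas amounts to optimizing over $\mathcal M$. We repeatedly use the following bound, valid for $m\in\mathcal M$ and $f\ge0$:
$$c(s,t)\le f(s)+f(t)\ \text{ on }\mathbb I^2\quad\Longrightarrow\quad\int c\,dm\le2\int f\,d\lambda.\tag{5.2}$$

**Proof of Theorem 1.**

1\. The set $\mathcal M$ is convex and weakly compact, so the attained set $\Omega$ is convex and compact. It lies in $\mathbb I^2$, and mixtures of $\Pi$ and $M$ show that it contains the diagonal. Its lower boundary $L$ is convex, lower semicontinuous and nonnegative, with $L(0)=0$. Hence $L$ is the supremum of its affine minorants of nonnegative slope:
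$$L(x)=\sup_{\theta\ge0}\Big(\theta x-\frac14\max_{m\in\mathcal M}\int c_\theta\,dm\Big),\qquad c_\theta=\theta\alpha(A)A^*-\alpha(B)B^*.$$
Every $m\in\mathcal M$ is dominated by a copula measure, as in the proof of Lemma 1. Conversely, the restriction of a copula measure to $\{c_\theta>0\}$ lies in $\mathcal M$. So the inner maximum equals the maximum of $\int c_\theta^+\,d\mu_D$ over all copulas $D$.

By Kantorovich duality [13, Theorem 5.10], this is the infimum of $\int(f_1+f_2)\,d\lambda$ over continuous $f_1,f_2$ with $f_1(s)+f_2(t)\ge c_\theta^+(s,t)$. Since $c_\theta$ is symmetric, both functions may be replaced by $f=(f_1+f_2)/2$. The constraint then says exactly that $f\ge0$ and $f(s)+f(t)\ge c_\theta(s,t)$. Thus $L=L_{A,B}$.

By convexity, the part of $\Omega$ on or below the diagonal is $\{L_{A,B}(x)\le y\le x\}$. Interchanging $A$ and $B$ gives the other part, $\{L_{B,A}(y)\le x\le y\}$. As $L_{A,B}(x)\le x$ and $L_{B,A}(y)\le y$, their union is the stated set.

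2\. We have $\int(B^*-cA^*)\,dm\ge0$ for all $m\in\mathcal M$ if and only if $B^*\ge cA^*$. For necessity, take $m$ to be Lebesgue measure restricted to a small square. The last claim follows from $A^*(1,1)=B^*(1,1)=1$.

3\. Put $J=[h,1-h]$. It is nonempty because $3h=\int A^*\,dm_C\le\frac12$. Since $A^*\le M$,
$$A^*(s,t)\le\mathbf 1_{J\times J}(s,t)+s\,\mathbf 1\{s\notin J\}+t\,\mathbf 1\{t\notin J\}.$$
Integration gives $3h\le m_C(J\times J)+2h$. Consequently,
$$\int(B^*-A^*)\,dm_C\ge h\min_{J\times J}(B^*-A^*)=\frac13\min_{J\times J}(B^*-A^*)\int A^*\,dm_C.$$

4\. Put $h=2z\in[0,\frac12]$, so that $x=4h(1-h)$. Let $m_h\in\mathcal M$ be the image of $\lambda|_{[0,h]}$ under $r\mapsto(1-r,1-h+r)$. It is carried by $\{s+t\ge1\}$, and $\int W\,dm_h=h(1-h)$.

Let $m\in\mathcal M$ also satisfy $\int W\,dm=h(1-h)$. Let $m'$ be its restriction to $\{s+t\ge1\}$, and let $\eta$ be the mass of $m'$. The marginal constraints give
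$$h(1-h)=\int(s+t-1)\,dm'\le2\int_{1-\eta}^1s\,ds-\eta=\eta(1-\eta),$$
so $\eta\ge h$. They also give, for $u,v\in\mathbb I$,
$$m'([0,u)\times[0,v))\ge(h+u+v-2)^+=m_h([0,u)\times[0,v)).$$
The function $B^*-W$ is nonnegative. On $\{s+t\ge1\}$ it equals $\mu_{B^*}((s,1]\times(t,1])=4B(\frac{1-s}2,\frac{1-t}2)$. Integrating the last display against $\mu_{B^*}$ and applying Fubini's theorem yields
$$\int(B^*-W)\,dm\ge\int(B^*-W)\,dm_h=8\int_0^zB(u,z-u)\,du.$$
Thus $m_h$ minimizes $\kappa_B$ subject to $\kappa_V=x$, and Lemma 2 gives the formula. ∎

The next lemma is a rescaled form of the construction of Ansari and Rockel [1]; see also [2, Lemma 3.5]. We include a direct proof. The parameters are those of (3.2), and the choice of $n$ means that $-\frac1{4n-2}\le\delta\le\frac1{4n+2}$. Hence $0\le p\le\frac12-|\delta|$, which implies
$$\frac18+\frac{\delta^2}2+p\delta\ge\delta^2+\frac12\Big(\frac12-|\delta|\Big)^2.$$
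In particular, $w$ is well defined and $w\ge|\delta|$.

**Lemma 3.** For $k>0$ there exist a measure $\xi$ on $[0,k]^2$ with both marginals $\lambda|_{[0,k]}$, and a $2|\delta|$-Lipschitz function $g$ with $g(0)=\delta^2/2+p\delta$, such that
$$g(x)+g(y)\le\big(|x-y|-\tfrac12\big)^2\quad\text{on }[0,k]^2,\tag{5.3}$$
with equality $\xi$-almost everywhere. Moreover,
$$\int\big(|x-y|-\tfrac12\big)\,d\xi=2np\delta,\qquad\int\big(|x-y|-\tfrac12\big)^2\,d\xi=\frac{(k+4np)\delta^2}3.$$

**Proof.** Suppose first that $k\le1$. Then $n=1$, $\delta=(k-1)/2\le0$ and $p=k/2$. Let $\xi$ couple $x$ with $x+k/2$ modulo $k$, and put $g(x)=(\delta^2-k\delta)/2+2\delta|x-k/2|$. Then
$$\big(|x-y|-\tfrac12\big)^2\ge\delta^2+2\delta\big(|x-y|-\tfrac k2\big)\ge g(x)+g(y),$$
with equality under $\xi$. The moments follow because $|x-y|-\frac12=\delta$ under $\xi$.

Now let $k>1$. Put $N=n$ if $\delta\ge0$ and $N=n-1$ otherwise. Then $N\ge1$ and
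$$\tau:=\tfrac12-|\delta|=p+2N|\delta|.$$
Divide $[0,\tau]$ into intervals $P$ and $Q$ of lengths $p$ and $2N|\delta|$, with $Q$ on the left if $\delta\ge0$ and on the right otherwise. Let $e$ be the continuous function that equals $\delta$ on $P$ and rises with slope $1/N$ from $-|\delta|$ to $|\delta|$ on $Q$.

The map $T(x)=x+\frac12+e(x)$ sends $[0,\tau]$ onto $[\tau,1]$. Extend it first by $T(T(x))=x+1$ for $x\in[0,\tau]$, and then by $T(x+1)=T(x)+1$. The result is an increasing, piecewise linear bijection of $\mathbb R$ with $T(T(x))=x+1$ everywhere. Extend $e$ by $e(x)=T(x)-x-\frac12$. Then $e\circ T=-e$ and $|e|\le|\delta|$.

*The potential.* Define
$$g(x)=\frac{\delta^2}2+p\delta-2\int_0^xe\,d\lambda,\qquad F(x,y)=\big(y-x-\tfrac12\big)^2-g(x)-g(y).$$
We have $\partial_1F(x,y)=2(T(x)-y)$ and $\partial_2F(x,T(x))=2e(x)+2e(T(x))=0$. So $F$ is constant on the graph of $T$, with value $F(0,\tau)=\delta^2-2g(0)+2p\delta=0$. For fixed $y$, the function $F(\cdot,y)$ is minimal at $T^{-1}(y)$. Hence $F\ge0$. This proves (5.3), with equality on the graph of $T$ and on its transpose.

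*The coupling.* Up to endpoints, $[0,k]$ is the disjoint union of the intervals

- $P+j$ and $T(P)+j$ for $0\le j<n$,
- $Q+j$ for $0\le j\le N$,
- $T(Q)+j$ for $0\le j<N$.

Indeed, $k=n+\lambda(Q)$ if $\delta\ge0$, and $k=n-\lambda(T(Q))$ otherwise.

Let $\nu$ have density $1$ on $P+j$ for $0\le j<n$. For $0\le j<N$, let it have density $\frac{N-j}N$ on $Q+j$ and $\frac{j+1}{N+1}$ on $T(Q)+j$. Let it vanish elsewhere. On these three kinds of intervals, $T$ has slopes $1$, $\frac{N+1}N$ and $\frac N{N+1}$. So the image $\nu^T$ has density $1$ on $T(P)+j$, density $\frac{N-j}{N+1}$ on $T(Q)+j$, and density $\frac{j+1}N$ on $Q+j+1$. It follows that $\nu+\nu^T=\lambda|_{[0,k]}$.

Let $\xi$ be the sum of the images of $\nu$ under $x\mapsto(x,T(x))$ and $x\mapsto(T(x),x)$. It has the required marginals and gives equality in (5.3). Under $\xi$, the quantity $|x-y|-\frac12$ equals $\delta$ on a part of mass $2np$. On the remaining mass $k-2np$ it is uniformly distributed on $[-|\delta|,|\delta|]$. This gives both moments. ∎

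**Proof of Theorem 2.**

*Upper bound in (3.3).* Let $C$ be diagonally PMI. Then $\gamma(C)=2\int_0^1m_C([x,1]^2)\,dx\ge0$. Fix $k\ge0$ and put
$$c(s,t)=st-\theta\min(s,t)=\min(s,t)\big(\max(s,t)-\theta\big),$$
so that $\rho(C)-\frac32\theta\gamma(C)=3\int c\,dm_C$. The negative part of $c$ is a mixture of indicators of diagonal squares:
$$c^-(s,t)=\iint_{0\le x\le y\le\theta}\mathbf 1_{[x,y]}(s)\,\mathbf 1_{[x,y]}(t)\,dx\,dy.\tag{5.4}$$
Hence $\int c^-\,dm_C\ge0$, and
$$\int c\,dm_C\le\int c^+\,d|m_C|.\tag{5.5}$$

Let $k>0$. Note that $a=\theta(w+\frac12)\in(0,1)$. For $s=a+\theta x$ and $t=a+\theta y$ with $x,y\in[0,k]$, expansion gives
$$c(s,t)=\frac{\theta^2}2\Big((w+x)^2+(w+y)^2-\frac14-\big(|x-y|-\tfrac12\big)^2\Big).$$
Define $f=0$ on $[0,a]$ and
$$f(a+\theta x)=\frac{\theta^2}2\Big((w+x)^2-\frac18-g(x)\Big),\qquad0\le x\le k.$$
The two definitions agree at $a$, because $w^2=\frac18+g(0)$. Since $g$ is $2|\delta|$-Lipschitz and $w\ge|\delta|$, we have $f\ge0$.

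By (5.3), $c^+(s,t)\le f(s)+f(t)$ on $[a,1]^2$. The function $c^+$ is nondecreasing in each variable, so on all of $\mathbb I^2$,
$$c^+(s,t)\le c^+(\max(s,a),\max(t,a))\le f(s)+f(t).$$
Now (5.2) and (5.5) give $\int c\,dm_C\le2\int f\,d\lambda$.

Let $m^{(k)}$ be the image of $\theta\xi$ under $(x,y)\mapsto(a+\theta x,a+\theta y)$. Its marginals are $\lambda|_{[a,1]}$, so it belongs to a PMI copula. Equality in (5.3) gives $\int c\,dm^{(k)}=2\int f\,d\lambda$. By the moments in Lemma 3, this copula has
$$\gamma=\int(s+t-|s-t|)\,dm^{(k)}=G(k),\qquad\rho=\frac32\int\big(s^2+t^2-(s-t)^2\big)\,dm^{(k)}=R(k).$$
Thus every diagonally PMI copula satisfies
$$\rho(C)-\tfrac32\theta\gamma(C)\le R(k)-\tfrac32\theta G(k).$$
For $k=0$ we have $\theta=1$, $c^+=0$ and $G(0)=R(0)=0$. The same inequality then follows from (5.5), with equality for $\Pi$.

Hence, for every $k\ge0$, $R(k)$ is the maximum of $\rho$ subject to $\gamma=G(k)$, both among PMI and among diagonally PMI copulas.

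At the values of $k$ that admit two choices of $n$, both choices give $p=0$ and the same $|\delta|$. So $G$ is continuous. It takes values in $[0,1)$ and starts at $0$. As $k\to\infty$, the quantities $w$ and $np\delta$ stay bounded, so $\theta\sim1/k$, $a\to0$ and $G(k)\to1$. Therefore $G$ maps onto $[0,1)$, and $\Psi$ is well defined. The point $(1,1)$ is attained by $M$.

*Lower bound in (3.3).* For $\theta\in\mathbb I$,
$$\theta\min(s,t)-st\le\tfrac12\big(s(\theta-s)^++t(\theta-t)^+\big).$$
This is clear if $\max(s,t)\ge\theta$. For $s\le t<\theta$ it follows from $s(\theta-t)\le\sqrt{s(\theta-s)\,t(\theta-t)}$. By (5.2), every PMI copula satisfies $\theta\gamma/2-\rho/3\le\theta^3/6$. Taking $\theta=\sqrt\gamma$ gives $\rho\ge\gamma^{3/2}$. The image of $\lambda|_{[0,\theta]}$ under $s\mapsto(s,s)$ attains $(\gamma,\rho)=(\theta^2,\theta^3)$.

*Lower bounds in (3.4) and (3.5).* These are Theorem 1(4) with $B=\Pi$ and $B=M_\Gamma$. The integrals there equal $z^3/6$ and $z^2/8$.

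*Upper bounds in (3.4) and (3.5).* We use reflections of the extremal couplings of [10]. For $\theta\in\mathbb I$ and uniform $s$, set $t=s$ if $|2s-1|>\theta$, and $t=1-s$ otherwise. The law $\widetilde m_\theta$ of $(s,t)$ has uniform marginals and gives
$$\kappa_V=1-\theta^2,\qquad\rho=1-\theta^3/2,\qquad\gamma=1-\theta^2/2.$$
So both upper bounds are attained. The one in (3.5) follows from (5.2) and
$$(M-W)(s,t)=\min(s,t,1-s,1-t)\le\tfrac12\big(\min(s,1-s)+\min(t,1-t)\big).$$

For (3.4), write $r=s+t-1$. Then
$$2\big(st-\theta W(s,t)\big)=r^2-\theta|r|+1-(1-s)^2-(1-t)^2-\theta r.$$
The function $b(r)=|r|(|r|-\theta)^+$ is convex, so
$$r^2-\theta|r|\le b(r)\le\tfrac12\big(b(2s-1)+b(2t-1)\big),$$
with equality under $\widetilde m_\theta$. Thus $st-\theta W(s,t)\le f(s)+f(t)$, again with equality under $\widetilde m_\theta$, for
$$f(s)=\tfrac14\big(b(2s-1)+1-2(1-s)^2-\theta(2s-1)\big).$$
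Taking $t=s$ shows that $f\ge0$. By (5.2), $\widetilde m_\theta$ maximizes $\rho/3-\theta\kappa_V/4$ over $\mathcal M$. The choice $\theta=\sqrt{1-\kappa_V(C)}$ gives the bound.

All six boundaries are attained. Convexity of the regions supplies the points between them and shows that $\Psi$ is concave. ∎

**Proof of (3.6) and Corollary 1.** For $k\le1$, insert $n=1$, $\delta=(k-1)/2$, $p=k/2$ and $h=k\theta$ into $G$ and $R$. This gives (3.6), since $h$ varies continuously from $0$ to $4/(6+\sqrt2)$.

On this arc, $\rho-\gamma=h-\frac32h^2+\frac58h^3$. It has an interior local maximum at $h=(12-2\sqrt6)/15$, with value $(36+4\sqrt6)/225$. The maximum is global because $\Psi$ is concave. The minimum of $x^{3/2}-x$ on $\mathbb I$ is $-4/27$. This proves part 1.

The inequality $\Psi(x)<3x/2$ follows from Theorem 1(3), as $M>\Pi$ on $(0,1)^2$. For $x\in(0,1)$, each of the two extremal measures for (3.3) has marginals that vanish on a nondegenerate interval $J$, namely $[0,a]$ or $[\sqrt x,1]$. Choose $b:J\to[-1,1]$ with $\int_Js\,b(s)\,ds=0$ and $\int_Js^2b(s)\,ds\ne0$. Add or subtract the image of $b\,d\lambda$ under $s\mapsto(s,s)$. By Lemma 1, the resulting signed measures belong to copulas. Their value of $\gamma$ is unchanged, while $\rho$ increases for one sign and decreases for the other. ∎

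**Proof of Theorem 3.** Part 1 is the case $d=2$ of Theorem 4(1), proved below.

For part 2, put $D(x,y)=m_C([\min(x,y),\max(x,y)]^2)$. This function is symmetric, vanishes on the diagonal, and is continuous because $|m_C|\in\mathcal M$. Integrate
$$\big(\mathbf 1\{x\le s\}-\mathbf 1\{y\le s\}\big)\big(\mathbf 1\{x\le t\}-\mathbf 1\{y\le t\}\big)$$
against $\mu_{A^*}(dx,dy)\,m_C(ds,dt)$ in both orders. Since $A^*$ is symmetric, we obtain
$$2\int(M-A^*)\,dm_C=\int D\,d\mu_{A^*}.$$
If $C$ is diagonally PMI, the right-hand side is nonnegative, which is (1.1) for $B=M_\Gamma$.

Otherwise, $D<0$ on $I\times J$ for two disjoint intervals of equal positive length. Let $A^*$ be the symmetric shuffle of $M$ that interchanges $I$ and $J$ by translation and fixes all other points. Then the right-hand side is negative, and (1.1) fails. ∎

### 5.3 Proofs of Section 4

**Proof of Theorem 4.** For a function $F$ on $\mathbb I^d$, let $F_K$ arise by setting the coordinates outside $K$ equal to $1$. All sums below run over the nonempty sets $K$ of even cardinality.

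As in the proof of Lemma 2, $\int C\,d\mu_A=\mathbb EA(\mathbf 1-\mathbf U)$ and $\int\widehat C\,d\mu_A=\mathbb EA(\mathbf U)$. Expand (5.1) in both expressions. The terms of odd order cancel in the average, which leaves
$$\frac{2^d}{\alpha(A)}\,\kappa_A(C)=\sum_K\int A_K^*\,dm_{C,K}.\tag{5.6}$$

1\. Averaging $C$ over permutations changes no $\kappa_A(C)$, so we may assume that $C$ is symmetric. If $C$ is PMI, then (5.6) gives (1.1).

Conversely, assume (1.1) for all $A\preceq B$. Fix an even $r$ with $2\le r\le d$, and smooth functions $g_1,\dots,g_r\ge0$ with compact support in $(0,1)$. For integers $n\ge1$, put
$$H^{(n)}(\mathbf s)=\prod_{j\le r}g_j(s_j)\prod_{j>r}s_j^n,$$
and let $\overline H^{(n)}$ be its average over coordinate permutations. This average is smooth and nonnegative. It vanishes if one coordinate is $0$, or if at least $d-1$ coordinates are $1$. So $B^*=\Pi+\varepsilon\overline H^{(n)}$ is a symmetric copula for small $\varepsilon>0$, and $\Pi\preceq B$. By (1.1), (5.6) and the symmetry of $C$,
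$$\sum_K\int H^{(n)}_K\,dm_{C,K}\ge0.$$
A term vanishes unless $K\supseteq\{1,\dots,r\}$. If the inclusion is strict, the term tends to $0$ as $n\to\infty$, since the $S_j$ are uniform. Hence
$$\int g_1\otimes\dots\otimes g_r\,dm_{C,\{1,\dots,r\}}\ge0.$$
Approximating indicators of open intervals by the $g_j$ shows that $m_{C,\{1,\dots,r\}}$ is nonnegative on boxes, whose boundaries are null sets. It is therefore nonnegative. By symmetry, $C$ is PMI.

2\. Suppose the $U_j$ are i.i.d. given $Z$, and put $F_Z(x)=\mathbb E[\sigma_1\mathbf 1\{S_1\ge x\}\mid Z]$. Since $|K|$ is even, Fubini's theorem and the arithmetic–geometric mean inequality give
$$\int A_K^*\,dm_{C,K}=\mathbb E\int\prod_{j\in K}F_Z(x_j)\,d\mu_{A^*}(\mathbf x)\le\mathbb E\int F_Z^{|K|}\,d\lambda=\int M_K\,dm_{C,K}.$$
Summing over $K$ proves the claim.

Finally, (5.6) with $C=M$ gives
$$\frac{2^d}{\alpha(\Pi)}=\sum_K\frac1{|K|+1}=\frac{2^d}{d+1}-1,\qquad\frac{2^d}{\alpha(M_\Gamma)}=\frac{2^{d-1}-1}2.$$
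Inserting these values into (1.1) yields the inequality between $\gamma$ and $\rho$. ∎

**Proof of Example 3.** Let $\mathbf X$ be centred Gaussian with inverse correlation matrix $(q_{ij})$. Given $|X_1|,\dots,|X_d|$, the signs have probabilities proportional to
$$\exp\Big(\sum_{i<j}b_{ij}\sigma_i\sigma_j\Big),\qquad b_{ij}=-q_{ij}|X_iX_j|\ge0.$$
The conditional expectation of $\prod_{j\in K}\sigma_j$ is nonnegative. This is Griffiths' first inequality [9]: the exponential series has nonnegative coefficients, and every monomial in the signs sums to $0$ or $2^d$ over $\{-1,1\}^d$. Since $S_j$ is a function of $|X_j|$, we obtain $m_{C,K}\ge0$. For a Student vector, condition in addition on its independent random scale. ∎
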